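\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Nested Search Theorem for Unitarily Invariant Low-Rank Inducing Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Grussler and Giselsson showed that the proximal mappings and epigraph projections of all unitarily invariant low-rank inducing norms can be found by a nested binary search. The search locates the two ends of a block of equal singular values.

This work gives a shorter proof of their theorem, for every symmetric gauge function and including all search rules. Each point visited by the search is an exact proximal point of one fixed function, evaluated at explicitly shifted data. Any two such points therefore satisfy the firm nonexpansiveness inequality. For neighbouring blocks this inequality reduces to a product of two numbers, whose signs give both the search rules and the optimality of the output.

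\medskip
\noindent\textbf{\textit{Key words.}} Low-rank inducing norms, proximal mappings, binary search, firm nonexpansiveness

\section{Introduction}
\subsection*{Background}
The low-rank inducing norm $\|\cdot\|_{g,r\ast}$ is the convex envelope of a unitarily invariant norm $\|\cdot\|_g$ restricted to matrices of rank at most $r$ \cite{GGnorms}. Splitting methods access it through its proximal mapping. By Moreau's decomposition, this mapping, that of the squared norm and the projection onto the epigraph all lead to problems of the form
\begin{equation}\label{eq:P}
\begin{aligned}
&\underset{Y,w}{\text{minimize}} && f(w)+\frac{\gamma}{2}\|Y-Z\|_{\ell_2}^2\\
&\text{subject to} && w\ge \|Y\|_{g^D,r},
\end{aligned}
\end{equation}
where $f$ is convex and $\|\cdot\|_{g^D,r}$ is the dual norm of $\|\cdot\|_{g,r\ast}$.

\subsection*{Problem}
Grussler and Giselsson \cite[Theorem~1]{GG} attach a candidate solution of \eqref{eq:P} to each block $\{r-t+1,\dots,r+s\}$ of singular values. They prove that a search over $s$, nested in a search over $t$, finds an optimal candidate. All references to \cite{GG} are to the arXiv version of October 2018.

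Their proof passes through three auxiliary constrained problems, which are linked by removing inactive and redundant constraints. The rules for $t$ are obtained by contradiction: a convex combination of two minimizers is partially re-sorted, and the result is checked for feasibility and cost. The rules for $s$ need a second argument of this kind, which is omitted there as analogous. We know of no other proof for general $f$ and $g$, and our aim is a direct one.

\subsection*{Contribution}
We derive the theorem from a single subgradient inequality, \eqref{eq:sub} below, by substituting points into it. The auxiliary problems, the removal of constraints and the construction of a competing minimizer all disappear. Both searches are treated in full, ties included. Optimality needs almost no further argument, because a failed test shows that the multipliers of the next candidate have the right sign.

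The theorem and its candidates are due to \cite{GG}. For $g=\ell_2$, binary searches appeared earlier in \cite{CCB,EPCR}. For the sum of the $r$ largest entries, the optimality conditions are explicit and have been exploited in \cite{WDST,RC,PY}. Our number $\theta$ is the counterpart of the upper threshold in those works, and its definition \eqref{eq:theta} corresponds to the balance equation \cite[(2.1a)]{PY}. Separable penalties can be handled by pooling adjacent violators (see, e.g., \cite{LLS}), and we borrow from \cite{BC} the viewpoint that pooling preserves dual feasibility. Firm nonexpansiveness of proximal mappings goes back to Moreau \cite{Moreau}. What we add is the observation that this inequality alone carries the whole search, without separability or explicit formulas.

\subsection*{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:norms} fix the notation. Section~\ref{sec:main} states the theorem and introduces the shifted data, and Section~\ref{sec:case} works through a small example. The proofs are in the appendix.

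\section{Preliminaries}\label{sec:prelim}
Let $n\le m$. The singular values of $X\in\R^{n\times m}$, in nonincreasing order, form the vector $\sigma(X)\in\R^n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\ell_2}$ for the Euclidean inner product and norm of both vectors and matrices, and $\partial$ for the convex subdifferential. The subdifferential of a norm at $0$ is the unit ball of its dual norm.

A \emph{symmetric gauge function} $g$ is a norm on $\R^n$ that is invariant under permutations and sign changes of the entries. Its dual norm $g^D$ is again one, and $\|X\|_g:=g(\sigma(X))$. The only fact on singular values that we need is von Neumann's trace inequality $\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle$ \cite[Section~7.4.1]{HJ}. After expanding squares, it reads
\begin{equation}\label{eq:vN}
\|X-Y\|_{\ell_2}\ge\|\sigma(X)-\sigma(Y)\|_{\ell_2}.
\end{equation}

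\section{Low-Rank Inducing Norms}\label{sec:norms}
For $1\le r\le n$, the norm in \eqref{eq:P} is
\[
\|Y\|_{g^D,r}:=\max\{\langle X,Y\rangle:\ \rank(X)\le r,\ \|X\|_g\le1\}.
\]
By the trace inequality, this is the maximum of $\sum_{i\le r}x_i\sigma_i(Y)$ over all $x$ with $g(x)\le1$ and $x_{r+1}=\dots=x_n=0$. The last condition can be dropped, since setting entries to zero does not increase $g$. Hence
\begin{equation}\label{eq:h}
\|Y\|_{g^D,r}=h(\sigma(Y)),\qquad h(x):=g^D(x_1,\dots,x_r,0,\dots,0).
\end{equation}
The function $h:\R^n\to\R$ does not sort its argument. It is convex, and it is invariant under sign changes and under permutations of the first $r$ entries.

For $(t,s)\in\{1,\dots,r\}\times\{0,\dots,n-r\}$, we call $\{r-t+1,\dots,r+s\}$ the \emph{block} of $(t,s)$. The associated \emph{truncated gauge function} is the norm
\begin{equation}\label{eq:trunc}
g^D_{r,s,t}(\tilde x):=g^D\Big(\tilde x_1,\dots,\tilde x_{r-t},
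\underbrace{\tfrac{\tilde x_{r-t+1}}{\sqrt{t+s}},\dots,\tfrac{\tilde x_{r-t+1}}{\sqrt{t+s}}}_{t\text{ times}},0,\dots,0\Big)
\end{equation}
on $\R^{r-t+1}$. Its dual norm is denoted by $g_{r,s,t}$.

\section{Proximal Mappings}\label{sec:main}
\subsection{Search framework}
Let $Z=\sum_{i=1}^n z_iu_iv_i^\tp$ be a singular value decomposition with $z=\sigma(Z)$. Let $\gamma>0$ and $1\le r\le n$, let $g$ be a symmetric gauge function, and let $f:\R\to\R\cup\{\infty\}$ be proper, closed and convex. Given $(t,s)$, put
\[
\tilde z:=\Big(z_1,\dots,z_{r-t},\frac{1}{\sqrt{t+s}}\sum_{i=r-t+1}^{r+s}z_i\Big),
\]
and let $(\tilde y,\tilde w)\in\R^{r-t+1}\times\R$ satisfy one of the following conditions:
\begin{align}
&\tilde y=\tilde z,\quad \tilde w\in\argmin f,\quad \tilde w\ge g^D_{r,s,t}(\tilde z);\tag{C1}\label{C1}\\
&(\tilde y,\tilde w)=0,\quad g_{r,s,t}(\tilde z)\le\mu/\gamma\ \text{ for some }\mu\in\partial f(0);\tag{C2}\label{C2}\\
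&\tilde w=g^D_{r,s,t}(\tilde y),\quad \gamma(\tilde z-\tilde y)\in\mu\,\partial g^D_{r,s,t}(\tilde y)\ \text{ for some }\mu\in\partial f(\tilde w),\ \mu\ge0.\tag{C3}\label{C3}
\end{align}
The \emph{candidate} of $(t,s)$ is the pair $(y^{(t,s)},w^{(t,s)})$ with $w^{(t,s)}:=\tilde w$ and
\[
y^{(t,s)}_i:=\begin{cases}
\tilde y_i, & 1\le i\le r-t,\\
\tilde y_{r-t+1}/\sqrt{t+s}, & r-t<i\le r+s,\\
z_i, & r+s<i\le n.
\end{cases}
\]
The search inspects the gaps at the two ends of the block:
\begin{align*}
e_{t,s}&:=y^{(t,s)}_{r+s}-y^{(t,s)}_{r+s+1}, & s_t^\star&:=\min\{s:e_{t,s}>0\},\\
d_t&:=y^{(t,s_t^\star)}_{r-t}-y^{(t,s_t^\star)}_{r-t+1}, & t^\star&:=\min\{t:d_t>0\},
\end{align*}
where $e_{t,n-r}:=\infty$ and $d_r:=\infty$. Finally, $s^\star:=s^\star_{t^\star}$.

\begin{thm}[{Grussler and Giselsson \cite[Theorem~1]{GG}}]\label{thm:main}
Let a candidate be given for each $(t,s)$. Then
\[
(Y^\star,w^\star):=\Big(\sum_{i=1}^n y_i^{(t^\star,s^\star)}u_iv_i^\tp,\ w^{(t^\star,s^\star)}\Big)
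\]
solves \eqref{eq:P}, and every solution has the matrix part $Y^\star$. Moreover:
\begin{enumerate}[label=\Roman*.]
\item $d_t\ge0$ for $t\ge t^\star$.
\item $d_t\le0$ for $t<t^\star$.
\item If $t<t^\star$ and $d_t=0$, the candidates of $(t,s_t^\star)$ and $(t^\star,s^\star)$ coincide.
\item $e_{t,s}\ge0$ for $s\ge s_t^\star$.
\item $e_{t,s}\le0$ for $s<s_t^\star$.
\item If $s<s_t^\star$ and $e_{t,s}=0$, the candidates of $(t,s)$ and $(t,s_t^\star)$ coincide.
\end{enumerate}
If \eqref{C1} admits several values of $\tilde w$, rules III and VI refer to the smallest.
\end{thm}

The proof is in Appendix~\ref{app:main}. It shows that each sequence of gaps stays nonnegative once it has become so. Bisection therefore finds the first nonnegative gap, and by III and VI this gives the same candidate as the first positive gap.

\begin{rem}
The statement above settles a few points of notation in \cite{GG}.
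\begin{enumerate}[label=\roman*.]
\item Rule III is printed there with the same candidate on both sides. We prove the intended rule, which is the one in \cite[Lemma~A.1]{GG}.
\item The factor $1/\sqrt{t+s}$ in \eqref{eq:trunc} is missing from the definition in \cite[Section~2]{GG}. It is required by \cite[Lemma~A.3]{GG} and used in \cite[Propositions~3 and~4]{GG}.
\item We have multiplied \eqref{C3} by $\mu$, so that $\mu=0$ is meaningful. We also allow $f$ to take the value $\infty$ and to have several minimizers, as it does in the applications in \cite{GG}.
\end{enumerate}
\end{rem}

The proof of Theorem~\ref{thm:main} takes the candidates as given. For completeness, Appendix~\ref{app:exist} shows that they exist.

\begin{prop}\label{prop:exist}
If \eqref{eq:P} has a solution and $f$ is finite at some positive number, then every $(t,s)$ has a candidate.
\end{prop}

If $f=\infty$ on $(0,\infty)$, there is nothing to compute, since only $(Y,w)=0$ can have finite cost.

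\subsection{Optimality certificate}\label{sec:cert}
Let $(y,w)$ be the candidate of $(t,s)$. Define $\theta\in\R$ by
\begin{equation}\label{eq:theta}
\sum_{i=r-t+1}^{r}(\theta-z_i)=\sum_{j=r+1}^{r+s}(z_j-y_r),
\quad\text{that is,}\quad
t(\theta-y_r)=\sum_{i=r-t+1}^{r+s}(z_i-y_r),
\end{equation}
and define the \emph{shifted data}
\[
p:=(z_1,\dots,z_{r-t},\underbrace{\theta,\dots,\theta}_{t\text{ times}},y_{r+1},\dots,y_n).
\]
The vector $p-z$ vanishes outside the block, and its entries sum to zero by \eqref{eq:theta}. The linear function $\Lambda(x):=\langle p-z,x\rangle$ can therefore be written as
\begin{equation}\label{eq:L}
\Lambda(x)=\sum_{i=r-t+1}^{r}(\theta-z_i)(x_i-x_r)+\sum_{j=r+1}^{r+s}(z_j-y_r)(x_r-x_j).
\end{equation}
It vanishes on all vectors that are constant on the block. In particular, $\Lambda(y)=0$.

Inequality \eqref{eq:sub} below says that $y$ is the proximal point at $p$ of the function $x\mapsto\gamma^{-1}\inf_{\omega\ge h(x)}f(\omega)$, which does not depend on $(t,s)$. This is what makes different candidates comparable. The coefficients in \eqref{eq:L} act as Lagrange multipliers for the constraints $x_i\ge x_r\ge x_j$.

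\section{Case Study: Ky Fan 2-Norm}\label{sec:case}
Let $n=3$, $r=2$, $g=\ell_\infty$, $\gamma=1$, $f(w)=12w$ and $z=(22,20,18)$. Then $h(x)=|x_1|+|x_2|$, and the four candidates are as follows.
\[
\begin{array}{c|cccc}
(t,s)&(1,0)&(1,1)&(2,0)&(2,1)\\\hline
y&(10,8,18)&(10,13,13)&(9,9,18)&(12,12,12)\\
p&(22,20,18)&(22,25,13)&(21,21,18)&(24,24,12)
\end{array}
\]
In every column, $y$ arises from $p$ by the same map, namely soft thresholding of the first two entries by $12$. We have $s_1^\star=s_2^\star=1$ and $t^\star=2$. For the last candidate,
\[
\Lambda(x)=2(x_1-x_2)+6(x_2-x_3).
\]
This is nonnegative on nonincreasing vectors, which certifies optimality. The proof deduces the positivity of the two coefficients from the failed tests $d_1=-3$ and $e_{2,0}=-9$.

\section{Conclusion}
The nested search theorem follows from firm nonexpansiveness, applied to the candidates of neighbouring blocks. The comparison that justifies a step of the search also determines the sign of a multiplier, so the search ends with a certificate of optimality. Once \eqref{eq:sub} is available, the gauge function enters the search only through its symmetries.

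\begin{thebibliography}{99}
\bibitem{BC} M.~J. Best and N.~Chakravarti. Active set algorithms for isotonic regression; a unifying framework. \emph{Math. Program.}, 47:425--439, 1990.

\bibitem{CCB} S.~Chatterjee, S.~Chen, and A.~Banerjee. Generalized Dantzig selector: Application to the $k$-support norm. arXiv:1406.5291, 2014.

\bibitem{EPCR} A.~Eriksson, T.~T. Pham, T.-J. Chin, and I.~Reid. The $k$-support norm and convex envelopes of cardinality and rank. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2015.

\bibitem{GG} C.~Grussler and P.~Giselsson. Efficient proximal mapping computation for unitarily invariant low-rank inducing norms. arXiv:1810.07570, October 2018. Journal version: Efficient proximal mapping computation for low-rank inducing norms, \emph{J. Optim. Theory Appl.}, 192, 2022.

\bibitem{GGnorms} C.~Grussler and P.~Giselsson. Low-rank inducing norms with optimality interpretations. \emph{SIAM J. Optim.}, 28(4):3057--3078, 2018.

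\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press, 2nd edition, 2012.

\bibitem{LLS} J.~Liu, A.~Lodi, and S.~Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.

\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{PY} J.~Pan and M.~Yan. Fast projection onto the top-$k$-sum constraint. arXiv:2512.10255, 2025.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RC} J.~Roth and Y.~Cui. On $O(n)$ algorithms for projection onto the top-$k$-sum sublevel set. arXiv:2310.07224, 2023.

\bibitem{WDST} B.~Wu, C.~Ding, D.~Sun, and K.-C. Toh. On the Moreau--Yosida regularization of the vector $k$-norm related functions. \emph{SIAM J. Optim.}, 24(2):766--794, 2014.
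\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Subgradient Inequality}
We use $\theta$, $p$ and $\Lambda$ from Section~\ref{sec:cert}. Primes mark the same objects for a second candidate.

\begin{lem}\label{lem:sub}
Every candidate $(y,w)$ satisfies $w\ge h(y)$, $f(w)<\infty$ and
\begin{equation}\label{eq:sub}
f(\omega)\ge f(w)+\gamma\langle p-y,x-y\rangle\qquad\text{for all }x\in\R^n,\ \omega\ge h(x).
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item If $i,j\le r$ and $p_i\ge p_j$, then $y_i\ge y_j$. In particular, $y_1\ge\dots\ge y_{r-t}$.
\item $y_r\ge0$.
\item Any two candidates satisfy $\|y-y'\|_{\ell_2}^2\le-\Lambda(y')-\Lambda'(y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\tilde h:=g^D_{r,s,t}$. In each of \eqref{C1}--\eqref{C3} we have $w\ge\tilde h(\tilde y)=h(y)$, and some $\mu\ge0$ satisfies
\[
\mu\in\partial f(w),\qquad \mu w=\mu\tilde h(\tilde y),\qquad \gamma(\tilde z-\tilde y)\in\mu\,\partial\tilde h(\tilde y).
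\]
In \eqref{C1}, take $\mu=0$. Let $a$ be the mean of $x_{r-t+1},\dots,x_r$, and put $\tilde x:=(x_1,\dots,x_{r-t},\sqrt{t+s}\,a)$. Averaging over the permutations of these $t$ entries gives $\tilde h(\tilde x)\le h(x)\le\omega$. Hence
\[
f(\omega)-f(w)\ge\mu(\omega-w)\ge\mu\big(\tilde h(\tilde x)-\tilde h(\tilde y)\big)\ge\gamma\langle\tilde z-\tilde y,\tilde x-\tilde y\rangle.
\]
By \eqref{eq:theta}, the last coordinate contributes $t(\theta-y_r)(a-y_r)$ to this inner product, which therefore equals $\langle p-y,x-y\rangle$. This proves \eqref{eq:sub}.

(i) Take $\omega=w$, and let $x$ be $y$ with the entries $i$ and $j$ exchanged. Then \eqref{eq:sub} becomes $(p_i-p_j)(y_i-y_j)\ge(y_i-y_j)^2$.

(ii) Take $\omega=w$, and let $x$ be $y$ with the sign of the $r$-th entry reversed. Then $(\theta-y_r)y_r\ge0$. This excludes $y_r<0$, for which \eqref{eq:theta} would give $\theta-y_r>0$.

(iii) Take $(x,\omega)=(y',w')$, and add the inequality with the two candidates interchanged. This gives $\|y-y'\|_{\ell_2}^2\le\langle p-p',y-y'\rangle=\Lambda(y-y')-\Lambda'(y-y')$. Now use $\Lambda(y)=\Lambda'(y')=0$.
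\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Rules II and V hold by definition. By \eqref{eq:sub} with $x=y$, the number $w$ minimizes $f$ on $[h(y),\infty)$. It is the smallest such minimizer in \eqref{C2} and \eqref{C3}, where $w=h(y)$, and also in \eqref{C1} under the stated convention. To compare candidates, it thus suffices to compare their vectors $y$.

\medskip\noindent
\emph{Search over $s$.} Let $y$ and $y'$ belong to $(t,s)$ and $(t,s+1)$. Put $k=r+s+1$, so that $e_{t,s}=y_r-y_k$ and $y_k=z_k$. In \eqref{eq:L} we have $\Lambda(y')=0$, and only the term $j=k$ remains in $\Lambda'(y)$. Lemma~\ref{lem:sub}(iii) becomes
\begin{equation}\label{eq:inner}
(y'_r-z_k)\,e_{t,s}\ge\|y-y'\|_{\ell_2}^2.
\end{equation}
If $e_{t,s}=0$, then $y'=y$ and $y'_r=z_k$. Otherwise $y'\ne y$, because $y'_r=y'_k$. In both cases $y'_r-z_k$ has the same sign as $e_{t,s}$. Since $z$ is nonincreasing, $e_{t,s+1}\ge y'_r-z_k$, and so
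\begin{equation}\label{eq:rules}
e_{t,s}\ge0\ \Longrightarrow\ e_{t,s+1}\ge0,\qquad\qquad e_{t,s}=0\ \Longrightarrow\ y'=y.
\end{equation}
The first implication gives IV. In the situation of VI, it combines with V to give $e_{t,s}=\dots=e_{t,s_t^\star-1}=0$, and the second implication then gives VI.

Moreover, $y=y^{(t,s_t^\star)}$ satisfies
\begin{equation}\label{eq:tail}
y_r\ge\dots\ge y_n\ge0\qquad\text{and}\qquad z_j\ge y_r\ \text{ for } r<j\le r+s_t^\star.
\end{equation}
The first part follows from $e_{t,s_t^\star}>0$ and Lemma~\ref{lem:sub}(ii). The second is empty if $s_t^\star=0$. Otherwise it follows from the equality of signs at $s=s_t^\star-1$, where $e_{t,s}\le0$.

\medskip\noindent
\emph{Search over $t$.} Let $y$ and $y'$ belong to $(t,s_t^\star)$ and $(t+1,s_{t+1}^\star)$. Put $k=r-t$, so that $d_t=y_k-y_r$. By \eqref{eq:tail}, the second sum of \eqref{eq:L} is nonnegative in both $\Lambda(y')$ and $\Lambda'(y)$. The first sum is $0$ in $\Lambda(y')$ and $(\theta'-z_k)d_t$ in $\Lambda'(y)$. Lemma~\ref{lem:sub}(iii) gives
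\begin{equation}\label{eq:outer}
(z_k-\theta')\,d_t\ge\|y-y'\|_{\ell_2}^2.
\end{equation}
If $d_t=0$, then $y'=y$. Otherwise $y'\ne y$, because $y'_k=y'_r$, and so $z_k-\theta'$ has the same sign as $d_t$.

It follows that $d_t\ge0$ implies $d_{t+1}\ge0$. This is trivial for $k=1$, and for $k>1$ we use Lemma~\ref{lem:sub}(i). If $d_t=0$, then $d_{t+1}=y_{k-1}-y_k\ge0$. If $d_t>0$, then $p'_{k-1}=z_{k-1}\ge z_k>\theta'=p'_k$, and hence $y'_{k-1}\ge y'_k$. Both implications in \eqref{eq:rules} thus hold for the gaps $d_t$, and I and III follow as IV and VI did.

\medskip\noindent
\emph{Optimality.} Let $t$ be the first index with $d_t\ge0$, and let $(y,w)$ be the candidate of $(t,s_t^\star)$. By II and III, $y=y^{(t^\star,s^\star)}$, and hence $f(w)=f(w^\star)$. By Lemma~\ref{lem:sub}(i), $d_t\ge0$ and \eqref{eq:tail}, the vector $y$ is nonincreasing and nonnegative. So $\sigma(Y^\star)=y$, and $(Y^\star,w^\star)$ is feasible with cost $f(w)+\frac\gamma2\|y-z\|_{\ell_2}^2$.

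Let $(Y,\omega)$ be any feasible point and $x:=\sigma(Y)$, so that $\omega\ge h(x)$ by \eqref{eq:h}. The second sum in $\Lambda(x)$ is nonnegative by \eqref{eq:tail}. The first sum vanishes if $t=1$. If $t>1$, it is nonnegative, because $d_{t-1}<0$ and \eqref{eq:outer} give $\theta>z_{r-t+1}$. Hence $\Lambda(x)\ge0$. By \eqref{eq:vN}, \eqref{eq:sub} and convexity of the square,
\begin{align*}
f(\omega)+\tfrac\gamma2\|Y-Z\|_{\ell_2}^2
&\ge f(w)+\gamma\langle p-y,x-y\rangle+\tfrac\gamma2\|y-z\|_{\ell_2}^2+\gamma\langle y-z,x-y\rangle\\
&=f(w)+\tfrac\gamma2\|y-z\|_{\ell_2}^2+\gamma\Lambda(x).
\end{align*}
Thus $(Y^\star,w^\star)$ is optimal. The matrix $Y^\star$ is unique, because \eqref{eq:P} is a convex problem whose quadratic term is strictly convex in $Y$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
\begin{proof}
If $(Y,w)$ solves \eqref{eq:P}, then $w$ minimizes $f$ on $[\|Y\|_{g^D,r},\infty)$. Being closed, $f$ then also has a minimizer $w_0$ on $[0,\infty)$. With $\tilde h:=g^D_{r,s,t}$, consider the minimization of $f(\omega)+\frac\gamma2\|\tilde x-\tilde z\|_{\ell_2}^2$ subject to $\omega\ge\tilde h(\tilde x)$. For fixed $\tilde x$, the choice $\omega=\max\{w_0,\tilde h(\tilde x)\}$ is optimal. It leaves a proper, closed and coercive function of $\tilde x$, so a minimizer $(\tilde y,\tilde w)$ exists.

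Slater's condition holds at $\tilde x=0$ and any positive $\omega$ in the relative interior of the domain of $f$. By the Kuhn--Tucker theorem \cite[Theorems~28.1 and~28.2]{Rock}, there is $\mu\ge0$ such that $\mu\tilde w=\mu\tilde h(\tilde y)$ and $(\tilde y,\tilde w)$ is an unconstrained minimizer of
\[
f(\omega)-\mu\omega+\tfrac\gamma2\|\tilde x-\tilde z\|_{\ell_2}^2+\mu\tilde h(\tilde x).
\]
Hence $\mu\in\partial f(\tilde w)$ and $\gamma(\tilde z-\tilde y)\in\mu\,\partial\tilde h(\tilde y)$. This gives \eqref{C1} if $\mu=0$ and \eqref{C3} if $\mu>0$.
\end{proof}

\end{document}
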